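# Tight Bounds for Semidefinite Programming on Metric Instances of Maximum Cut

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the worst case of the Goemans–Williamson algorithm for the maximum cut problem (MAX CUT) when the edge weights satisfy the triangle inequality. Random hyperplane rounding of any optimal solution of the semidefinite relaxation, and indeed of any stationary point, then gives a cut of expected weight at least 8/9 times the value of that solution. The constant is best possible for both the algorithm and the relaxation, even for Euclidean distances, and we find all metrics whose integrality ratio equals 8/9. We also show that if the relaxation of a metric instance has value $1-\epsilon$ times the total weight, then the algorithm cuts an expected fraction at least $1-(1+1/\pi)\epsilon-O(\epsilon^{3/2})$, and a maximum cut has a fraction at least $1-\epsilon-O(\epsilon^2)$. The constant $1+1/\pi$ and the exponent 2 are best possible.

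## Introduction

Let $V=\{1,\ldots,n\}$, and let $w_{ij}=w_{ji}\ge0$ be weights with $w_{ii}=0$ and total $W_{tot}=\sum_{i<j}w_{ij}>0$. The MAX CUT problem asks for a set $S\subseteq V$ maximizing $\sum_{i\in S,j\notin S}w_{ij}$; we denote the maximum by $Z^*_{MC}$. An instance is *metric* if $w_{ij}\le w_{ik}+w_{jk}$ for all $i,j,k$, and *Euclidean* if its weights are the distances between points of a Euclidean space. Distinct vertices may be at distance zero.

Goemans and Williamson [8] bound $Z^*_{MC}$ by the value $Z^*_P$ of a semidefinite program, and round its solution to a cut of expected weight at least $\alpha Z^*_P$, where $\alpha=.87856\ldots$. On all ten geometric instances in their experiments, the ratio $Z^*_{MC}/Z^*_P$ exceeded .995. They raised the possibility of a much stronger theorem for Euclidean instances, but noted that the equilateral triangle has ratio $8/9=.88888\ldots$ [8, Section 5]. This places the worst Euclidean ratio between $\alpha$ and $8/9$.

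For general weights, $\alpha$ has since been shown to be the right constant. Karloff [10] proved this for the algorithm, and Feige and Schechtman [6] for the relaxation. Alon and Sudakov [1] showed that the refined analysis of [8] for large cuts is also tight, and O'Donnell and Wu [12] found the integrality gap for every value of $Z^*_P/W_{tot}$. Improving on $\alpha$ is NP-hard under the Unique Games Conjecture [11], and a recent preprint [13] announces an unconditional proof. Better constants are known for graphs of bounded degree [5] and for solutions of small dimension [2, 4]; these results change the rounding, the relaxation, or both. Metric instances have a randomized approximation scheme, due to Fernandez de la Vega and Kenyon [7], but it does not use the relaxation and gives no information about it. We know of no earlier bound better than $\alpha$, for the relaxation or for hyperplane rounding, that holds for all Euclidean instances.

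We show that the triangle is a worst case, even among all metrics. Let $W$ be the weight of the cut obtained by rounding an optimal solution. Every metric instance satisfies

$$E[W]\ \ge\ \tfrac89\,Z^*_P .$$

Together with Euclidean examples, this shows that each of the ratios $E[W]/Z^*_P$, $E[W]/Z^*_{MC}$ and $Z^*_{MC}/Z^*_P$ has infimum exactly $8/9$. The first equals $8/9$ on some instance for every value of $Z^*_P/W_{tot}$ in $(1/2,3/4]$. The last equals $8/9$ precisely when the vertices occupy three locations, with multiplicities proportional to the opposite side lengths.

The triangle inequality has a larger effect when the maximum cut is large. If $Z^*_P=(1-\epsilon)W_{tot}$, then for general weights both $Z^*_P-E[W]$ and $Z^*_P-Z^*_{MC}$ can have order $\sqrt\epsilon\,W_{tot}$ [1, 6]. For metric weights we prove

$$Z^*_P-E[W]\le\Big(\frac{\epsilon}{\pi}+O(\epsilon^{3/2})\Big)W_{tot},\qquad Z^*_P-Z^*_{MC}=O(\epsilon^2)\,W_{tot},$$

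and we show that neither $1/\pi$ nor the exponent 2 can be improved. We do not determine the exact guarantee at each value of $Z^*_P/W_{tot}$ between $3/4$ and 1.

No analysis that applies to all feasible vectors can beat $\alpha$, since a single edge is a metric instance. We therefore use the first-order optimality condition, which is part of complementary slackness [8, Section 3.2]. We choose a motion of the vectors that leaves the optimal solution for the triangle fixed, and add the derivative of the objective along this motion to the desired inequality. The derivative is zero, but after adding it we can verify the inequality three vertices at a time. Averaging over small sets of vectors is a familiar device in the study of graph bisection [9] and spherical codes [3]. Our treatment of large cuts also uses the observation from [7] that a metric is dense relative to its weighted degrees.

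Section 1 recalls the algorithm and Section 2 contains its analysis. Section 3 gives the matching examples. Section 4 considers weights that violate the triangle inequality, and Section 5 lists open problems.

## 1 The Algorithm and Its Stationary Points

The relaxation is

$$(P)\qquad\text{Maximize}\quad Z(v)=\frac12\sum_{i<j}w_{ij}(1-v_i\cdot v_j)\quad\text{over unit vectors } v_1,\ldots,v_n .$$

The algorithm solves $(P)$, draws a uniformly random unit vector $r$, and returns $S=\{i: v_i\cdot r\ge0\}$. Write $x_{ij}=v_i\cdot v_j=\cos\theta_{ij}$, with $0\le\theta_{ij}\le\pi$. For any unit vectors, $i$ and $j$ are separated with probability $\theta_{ij}/\pi$ [8, Lemma 2.2]. Hence

$$E[W]-\frac89Z(v)=\sum_{i<j}w_{ij}\,q(x_{ij}),\qquad\text{where } q(x)=\frac{\arccos x}{\pi}-\frac49(1-x).\tag{1}$$

We call $v$ *stationary* if $\sum_jw_{ij}v_j$ is a multiple of $v_i$ for every $i$. By the method of Lagrange multipliers, every optimal solution is stationary. So is every local optimum among vectors of a fixed dimension.

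## 2 Analysis of the Algorithm

We first treat stationary points, then approximately optimal solutions, and finally instances with a large cut. Our main result is the following.

**Theorem 2.1** If the instance is metric and $v$ is stationary, then $E[W]\ge\frac89Z(v)$.

Define

$$p(x)=(1-x^2)(1+2x),\qquad \lambda=\frac8{27}-\frac4{3\sqrt3\,\pi}=.05126\ldots,\qquad g(x)=q(x)-\lambda p(x).$$

The choice of $\lambda$ makes $g(-\frac12)=g'(-\frac12)=0$. For $i,j,k\in V$, let

$$u_{ik}=(1+2x_{ik})(v_k-x_{ik}v_i),\qquad F_{ij}^k=q(x_{ij})-\lambda(u_{ik}\cdot v_j+u_{jk}\cdot v_i).$$

The vector $u_{ik}$ is orthogonal to $v_i$, and its length is $|\sin\theta_{ik}+\sin2\theta_{ik}|\le2$. The theorem rests on two lemmas.

**Lemma 2.2** The function $g$ is non-negative on $[-1,1]$ and vanishes only at $-\frac12$ and $1$. Moreover, for $0\le z\le1$ and $s=\sqrt{1-z^2}$,

$$g(z)\ge\lambda\,s(1-s)\left(\tfrac{10}3+2z\right).\tag{2}$$

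**Lemma 2.3** Any three unit vectors $v_1,v_2,v_3$ satisfy $F_{12}^3+F_{13}^2\ge0$.

*Proof of Theorem 2.1.* Let $i,j,k$ be distinct. Set $m_i=\frac12(w_{ij}+w_{ik}-w_{jk})$, and define $m_j$ and $m_k$ symmetrically. These numbers are non-negative by the triangle inequality, so Lemma 2.3 gives

$$w_{ij}F_{ij}^k+w_{ik}F_{ik}^j+w_{jk}F_{jk}^i=m_i(F_{ij}^k+F_{ik}^j)+m_j(F_{ij}^k+F_{jk}^i)+m_k(F_{ik}^j+F_{jk}^i)\ge0.\tag{3}$$

Also $F_{ij}^i=F_{ij}^j=g(x_{ij})$. Summing over all triples, we obtain

$$\sum_{i<j}\sum_kw_{ij}F_{ij}^k\ge2\sum_{i<j}w_{ij}g(x_{ij}).$$

Let $u_i=\frac1n\sum_ku_{ik}$. Dividing by $n$ and using (1), we find that arbitrary unit vectors satisfy

$$E[W]-\frac89Z(v)\ \ge\ \frac2n\sum_{i<j}w_{ij}g(x_{ij})+\lambda\sum_iu_i\cdot\sum_jw_{ij}v_j.\tag{4}$$

The first term on the right is non-negative by Lemma 2.2. The second vanishes at a stationary point, because $u_i\cdot v_i=0$. ■

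*Proof of Lemma 2.2.* We use $.051<\lambda<.0513$. For $0\le t<1$,

$$g''(-t)=\frac{t}{\pi(1-t^2)^{3/2}}+2\lambda-12\lambda t\ \ge\ .318\,t\left(1+\tfrac32t^2\right)+.102-.616\,t=.102+.477\,t^3-.298\,t .$$

This is positive, since the arithmetic–geometric mean inequality gives $.051+.051+.477t^3\ge.3t$. Thus $g$ is strictly convex on $[-1,0]$, and is positive there except at $-\frac12$. The remaining assertions follow from (2) and $g(1)=0$.

To prove (2), let $z=\cos c$ with $0<c\le\pi/2$, and put $\tau=\tan(c/2)$ and $\omega=1-\tau$. After adding $\lambda p(z)$ to both sides and dividing by $s$, the inequality becomes

$$\frac{c}{\pi\sin c}-\frac49\tau\ \ge\ \lambda\,\frac{10+6z-7s}{3}=\lambda\,\frac{6+6\omega+4\omega^2}{3(2-2\omega+\omega^2)}.\tag{5}$$

The formula

$$\frac c{\sin c}=\int_0^1\frac{1+\tau^2}{1+\tau^2t^2}\,dt$$

shows that $c/\sin c$ is a concave function of $\tau^2\in[0,1]$. It is therefore at least $1+(\frac\pi2-1)\tau^2$, and the left side of (5) is at least

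$$\frac1{18}+\Big(\frac2\pi-\frac59\Big)\omega+\Big(\frac12-\frac1\pi\Big)\omega^2\ \ge\ \lambda\,(1.08+1.58\,\omega+3.54\,\omega^2).$$

Finally, we have the exact identity

$$\begin{aligned}
&3(2-2\omega+\omega^2)(1.08+1.58\,\omega+3.54\,\omega^2)-(6+6\omega+4\omega^2)\\
&\qquad=.48-3\omega+11\omega^2-16.5\,\omega^3+10.62\,\omega^4\\
&\qquad=10(\omega^2-.825\,\omega+.15)^2+.62\,\omega^4+(1.19375\,\omega^2-.525\,\omega+.255).
\end{aligned}$$

The last quadratic has negative discriminant, so the expression is positive and (5) follows. ■

*Proof of Lemma 2.3.* Write $x=x_{23}$, $y=x_{13}$, $z=x_{12}$, $\sigma=y+z$ and $\delta=y-z$. From the definitions,

$$F_{12}^3+F_{13}^2=g(y)+g(z)+\lambda G,$$

where

$$\begin{aligned}
G&=p(y)+p(z)-(2+2\sigma)(x-yz)-(1+2x)(1-x)\sigma\\
&=(1-x)(2+\sigma-2x\sigma)-(1+2\sigma)\delta^2 .
\end{aligned}$$

There are three cases. In the first two we show that $G\ge0$, which suffices by Lemma 2.2.

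**Case 1: $\sigma\le-\frac12$.** Here $-(1+2\sigma)\delta^2\ge0$. Since $\sigma^2\le\|v_2+v_3\|^2=2+2x$ and $\sigma<0$, we also have

$$2+\sigma-2x\sigma\ge2+3\sigma-\sigma^3=(1+\sigma)^2(2-\sigma)\ge0 .$$

**Case 2: $-\frac12<\sigma\le0$.** If $x=-1$, then $\sigma=0$ and $G=4-\delta^2\ge0$. Suppose that $x>-1$. Non-negativity of the Gram determinant of the three vectors says that $(1+x)\delta^2\le(1-x)(2+2x-\sigma^2)$. Substituting this bound and factoring gives

$$(1+x)G\ \ge\ (1-x)\,\sigma\,(\sigma-1-x)(2\sigma+3+2x)\ \ge\ 0 .$$

**Case 3: $\sigma>0$.** By symmetry we may take $y=\cos b$ and $z=\cos c$ with $0\le c\le b<\pi-c$. Let $s=\sin c$ and $a=b-c$. Then $z>0$ and $\sin b\ge s$, and the triangle inequality on the sphere gives $x\le\cos a$. Since

$$\frac{\partial G}{\partial x}=-2-3\sigma+4x\sigma\le\sigma-2\le0,$$

it is enough to bound $G$ from below at $x=\cos a$.

At this point $x-yz=\sin b\sin c$ and $(1-x)\sigma=\sin a\,(\sin b-\sin c)$. With $H(\theta)=\sin\theta+\sin2\theta$, the first expression for $G$ yields

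$$\begin{aligned}
-G&=(\sin b-s)\,[H(a)+H(c)-H(b)]\\
&=(\sin b-s)\left[4\sin\tfrac a2\sin\tfrac b2\sin\tfrac c2+4s\sin a\sin b\right].
\end{aligned}$$

Because $\sin\frac a2\le\sin\frac b2\cos\frac c2$, the first term in the last bracket is at most $s(1-\cos b)$. Because $2\sin a\sin b=\cos c-\cos(a+b)$, the second is at most $s(2+2z)$. Moreover, $0\le\sin b-s\le(1-s)\sin b$ and $\sin b\,(1-\cos b)\le3\sqrt3/4<4/3$. Hence

$$-G\le s(1-s)\left(\tfrac43+2+2z\right).$$

By (2), $g(z)+\lambda G\ge0$. As $g(y)\ge0$, the lemma follows. ■

### 2.1 Analysis for approximate solutions

A polynomial-time solver returns vectors that are only nearly optimal, and these need not be stationary. The next theorem shows that the guarantee survives with an arbitrarily small loss, since $W_{tot}\le2Z^*_P$.

**Theorem 2.4** For a metric instance and any unit vectors $v$,

$$E[W]\ge\frac89Z(v)-\frac12\sqrt{W_{tot}\,(Z^*_P-Z(v))}.$$

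*Proof.* Move each $v_i$ at constant speed along a great circle, with initial velocity $u_i$, and let $f(t)$ be the objective value at time $t$. All speeds are at most 2. Each inner product therefore has second derivative at most 16 in absolute value, and $|f''|\le8W_{tot}$. Taking $t=f'(0)/(8W_{tot})$ gives

$$Z^*_P\ge Z(v)+\frac{f'(0)^2}{16W_{tot}}.$$

The last term of (4) equals $-2\lambda f'(0)$, and $8\lambda<\frac12$. ■

### 2.2 Analysis for nearly bipartite metrics

**Theorem 2.5** There is an absolute constant $C$ such that, if the instance is metric, $v$ is stationary and $Z(v)=(1-\epsilon)W_{tot}$, then

$$Z(v)-Z^*_{MC}\le C\epsilon^2\,W_{tot}\qquad\text{and}\qquad Z(v)-E[W]\le\Big(\frac\epsilon\pi+C\epsilon^{3/2}\Big)W_{tot}.$$

By taking $C$ large, we may assume that $\epsilon$ is below a suitable absolute constant. All implied constants in this subsection are absolute.

Let $\mu_i=\sum_jw_{ij}/(2W_{tot})$. This is a probability distribution on $V$, and the triangle inequality implies that every $\mu_i$ is positive. We write $\langle f_i\rangle=\sum_i\mu_if_i$. Set

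$$K_{ij}=\frac{w_{ij}}{2W_{tot}\,\mu_i\mu_j}.$$

Then $\sum_j\mu_jK_{ij}=1$, so $\mu_i\mu_jK_{ij}$ is a distribution on ordered pairs with both marginals equal to $\mu$. Stationarity says that

$$\sum_j\mu_jK_{ij}v_j=-\rho_iv_i\tag{6}$$

for some numbers $\rho_i\in[-1,1]$. Let $\epsilon_{ij}=\frac12(1+x_{ij})=\frac14\|v_i+v_j\|^2$. Then

$$\sum_j\mu_jK_{ij}\epsilon_{ij}=\frac{1-\rho_i}2,\qquad \sum_{i,j}\mu_i\mu_jK_{ij}\epsilon_{ij}=\frac{\langle1-\rho_i\rangle}2=\epsilon.\tag{7}$$

The first lemma below records what remains of the triangle inequality after this normalization. The second shows that the vectors lie, on average, within $O(\epsilon)$ of a line.

**Lemma 2.6** For all $i,j,k$, we have $K_{ij}\le4$ and $|K_{ik}-K_{jk}|\le4\sqrt{K_{ij}}$.

*Proof.* We use the classical fact that the square root of a metric satisfies Ptolemy's inequality:

$$\sqrt{w_{ij}w_{kl}}\le\sqrt{w_{ik}w_{jl}}+\sqrt{w_{il}w_{jk}}.$$

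To verify it, assume by symmetry that $w_{ik}w_{il}\le w_{jk}w_{jl}$. Then

$$w_{ij}w_{kl}\le w_{ij}(w_{ik}+w_{il})\le w_{ik}(w_{il}+w_{jl})+w_{il}(w_{ik}+w_{jk})\le\left(\sqrt{w_{ik}w_{jl}}+\sqrt{w_{il}w_{jk}}\right)^2 .$$

The inequality remains true with $K$ in place of $w$, since all three terms are scaled equally. Taking $L^2(\mu)$ norms in $l$ gives $\sqrt{K_{ij}}\le\sqrt{K_{ik}}+\sqrt{K_{jk}}$. Taking norms again, now in $k$, gives $\sqrt{K_{ij}}\le2$. Consequently,

$$|K_{ik}-K_{jk}|\le\sqrt{K_{ij}}\left(\sqrt{K_{ik}}+\sqrt{K_{jk}}\right)\le4\sqrt{K_{ij}}.\qquad■$$

Let $B=\{i:\rho_i<\frac12\}$. By (7), $\mu(B)\le4\epsilon$.

**Lemma 2.7** There is a unit vector $e$ such that the projections $z_i=v_i-(v_i\cdot e)e$ satisfy:

1. $\langle\|z_i\|\rangle=O(\epsilon)$;
2. $|\rho_i|\,\|z_i\|=O(\epsilon)$ for every $i$;
3. $2\sum_{i\notin B}\mu_i\|z_i\|\le\epsilon+O(\epsilon^{3/2})$.

*Proof.* By (7) and averaging, some pair $(a,b)$ satisfies

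$$\epsilon_{ab}+\tfrac12(1-\rho_a)+\tfrac12(1-\rho_b)\le3\epsilon.$$

For every $i$ we have $\epsilon_{ia}+\epsilon_{ib}=1+\frac12v_i\cdot(v_a+v_b)\ge1-\sqrt{\epsilon_{ab}}\ge\frac12$. Thus

$$\langle\min(K_{ia},K_{ib})\rangle\le2\langle K_{ia}\epsilon_{ia}+K_{ib}\epsilon_{ib}\rangle\le6\epsilon.\tag{8}$$

Take $e=(v_a-v_b)/\|v_a-v_b\|$. Then $z_a=z_b$; call this vector $\xi$, and let $\eta=\langle\|z_i\|\rangle$. Projecting (6) gives

$$\rho_iz_i=-\sum_j\mu_jK_{ij}z_j.\tag{9}$$

By Lemma 2.6, $|\rho_i|\,\|z_i\|\le4\eta$, and in particular $\|\xi\|\le8\eta$. The same lemma shows that, for $c\in\{a,b\}$,

$$\|\rho_iz_i-\xi\|\le\|\rho_iz_i-\rho_cz_c\|+(1-\rho_c)\|\xi\|\le4\sqrt{K_{ic}}\,\eta+48\epsilon\eta .$$

We choose the better $c$ for each $i$. By (8) and the Cauchy–Schwarz inequality,

$$\langle\|\rho_iz_i-\xi\|\rangle=O(\sqrt\epsilon\,\eta).\tag{10}$$

Averaging (9) gives $\langle(1+\rho_i)z_i\rangle=0$, or $2\langle\rho_iz_i\rangle=-\langle(1-\rho_i)z_i\rangle$. Therefore

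$$2\|\xi\|\le\langle(1-\rho_i)\|z_i\|\rangle+O(\sqrt\epsilon\,\eta).\tag{11}$$

We also have

$$\|z_i\|\le\|\xi\|+\|\rho_iz_i-\xi\|+(1-\rho_i)\|z_i\|.\tag{12}$$

Averaging (12) and using (7), (10), (11) and $\|z_i\|\le1$, we get $\eta\le3\epsilon+O(\sqrt\epsilon\,\eta)$. Since $\epsilon$ is small, $\eta\le4\epsilon$. This proves the first two assertions.

Outside $B$ we now have $\|z_i\|=O(\epsilon)$, so $\sum_{i\notin B}\mu_i(1-\rho_i)\|z_i\|=O(\epsilon^2)$. For the vertices in $B$, (7) and Lemma 2.6 give

$$\sum_{i\in B}\mu_i(1-\rho_i)=\sum_{i,j}\mu_i\mu_jK_{ij}\epsilon_{ij}\,(\mathbf 1_{i\in B}+\mathbf 1_{j\in B})\le\epsilon+4\mu(B)^2=\epsilon+O(\epsilon^2).$$

Hence (11) gives $2\|\xi\|\le\epsilon+O(\epsilon^{3/2})$. Summing (12) over $i\notin B$ with weights $\mu_i$ proves the third assertion. ■

*Proof of Theorem 2.5.* Put each vertex $i$ in $S$ independently with probability $\frac12(1+v_i\cdot e)$. The expected weight of this cut is

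$$Z(v)+\frac{W_{tot}}2\sum_{i,j}\mu_i\mu_jK_{ij}\,z_i\cdot z_j\ \ge\ Z(v)-2\langle\|z_i\|\rangle^2\,W_{tot}.$$

This proves the first inequality.

For the second, let $\ell(\theta)=\frac12(1-\cos\theta)-\theta/\pi$, so that

$$\frac{Z(v)-E[W]}{W_{tot}}=\sum_{i,j}\mu_i\mu_jK_{ij}\,\ell(\theta_{ij}).$$

On $[0,\pi]$ we have $\ell(0)=0$, $\ell(\pi-\theta)=-\ell(\theta)$ and $|\ell'|\le1/\pi$. It follows that $|\ell(\theta)|\le\min(\theta,\pi-\theta)/\pi\le\frac12\sin\theta$. By convexity, $\ell\le0$ on $[0,\pi/2]$. For $j\notin B$, let $y_j$ be the sign of $v_j\cdot e$; then $\|z_j\|=O(\epsilon)$ and $v_j\cdot e=y_j+O(\epsilon^2)$. We divide the pairs into three classes.

**Both vertices in $B$.** These pairs contribute at most $4\mu(B)^2=O(\epsilon^2)$.

**Exactly one vertex in $B$.** Fix $i\in B$, and let $\psi$ be the angle between $v_i$ and $e$. For $j\notin B$ we have $\ell(\theta_{ij})=y_j\ell(\psi)+O(\epsilon)$. Using $K_{ij}\le4$, $\mu(B)\le4\epsilon$ and (6), we obtain

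$$\sum_{j\notin B}\mu_jK_{ij}\ell(\theta_{ij})=\ell(\psi)\sum_j\mu_jK_{ij}\,(v_j\cdot e)+O(\epsilon)=-\ell(\psi)\rho_i\cos\psi+O(\epsilon).$$

This is $O(\epsilon)$, because $|\ell(\psi)\rho_i|\le\frac12|\rho_i|\,\|z_i\|$. The whole class thus contributes $O(\epsilon\mu(B))=O(\epsilon^2)$.

**Neither vertex in $B$.** If $y_i=y_j$, then $\theta_{ij}\le\pi/2$ and $\ell(\theta_{ij})\le0$. Otherwise

$$\ell(\theta_{ij})\le\frac{\pi-\theta_{ij}}\pi\le\frac{\|z_i\|+\|z_j\|}\pi+O(\epsilon^2).$$

By Lemma 2.7, this class contributes at most $\frac2\pi\sum_{i\notin B}\mu_i\|z_i\|+O(\epsilon^2)\le\epsilon/\pi+O(\epsilon^{3/2})$.

Adding the three contributions proves the theorem. ■

## 3 Tightness of the Bounds

Theorem 2.1 implies that $Z^*_{MC}\ge\frac89Z^*_P$ for every metric instance. To describe the cases of equality, call a maximal set of vertices at mutual distance zero a *site*.

**Theorem 3.1** A metric instance has $Z^*_{MC}=\frac89Z^*_P$ if and only if it has exactly three sites, and their sizes $n_1,n_2,n_3$ and mutual distances satisfy

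$$n_1:n_2:n_3=d_{23}:d_{13}:d_{12}.$$

For example, the points $0,1,1,2$ on a line have $Z^*_{MC}=4$ and $Z^*_P=9/2$. Bounding the dimension of a Euclidean instance therefore does not improve the integrality ratio.

*Proof.* Vertices of one site have no weight between them and have identical weights to all other vertices. Giving all of them the vector of the one that contributes most does not decrease the objective. Thus $(P)$ has an optimal solution that is constant on sites, and the same argument applies to MAX CUT.

The stated proportion says that the three pairs of sites carry the same total weight. The instance then reduces to the equilateral triangle, whose ratio is $8/9$.

Conversely, suppose that equality holds, and let $v$ be optimal and constant on sites. Since $E[W]\le Z^*_{MC}$, inequality (4) and Lemma 2.2 force $x_{ij}\in\{1,-\frac12\}$ whenever $w_{ij}>0$. Any two distinct vectors in the solution thus have inner product $-\frac12$. There cannot be four distinct vectors, as their sum would have squared length $-2$. With one or two we would have $Z(v)<Z^*_{MC}$. So there are exactly three, and they sum to zero.

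Let $V_1,V_2,V_3$ be the corresponding classes of vertices. Summing the stationarity condition over a class shows that its total weights to the other two classes are equal. All three pairs of classes therefore carry the same weight $T$, so $Z^*_P=9T/4$ and $Z^*_{MC}=2T$. Place $V_2$ and $V_3$ on opposite sides, and split $V_1$ uniformly at random. The expected weight of this cut is $2T$ plus half the weight inside $V_1$. Hence $V_1$ has no internal weight and is a site. The same holds for $V_2$ and $V_3$. ■

On the triangle itself the algorithm finds a maximum cut. The next examples show that its guarantee relative to the true optimum is nevertheless only $8/9$. Uniqueness of a solution of $(P)$ refers to its Gram matrix.

**Theorem 3.2** For every $A\in(\frac12,\frac34]$ there is a Euclidean instance with a unique optimal solution of $(P)$ for which $Z^*_P=A\,W_{tot}$ and $E[W]=\frac89Z^*_P$. Among such instances on six vertices, $E[W]/Z^*_{MC}$ comes arbitrarily close to $8/9$.

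*Proof.* Take three groups of $k$ points, with distance $h\in[0,1)$ within groups and distance 1 between groups. To realize these distances, place point $i$ of group $a$ at $\sqrt{(1-h^2)/2}\;e_a+(h/\sqrt2)\,e_{ai}$, where all the vectors $e_a,e_{ai}$ are orthonormal.

Let $s_a$ be the sum of the vectors $v_i$ in group $a$. Then

$$4Z(v)=9hk^2+(1-h)\Big(6k^2+\sum_a\|s_a\|^2\Big)-\|s_1+s_2+s_3\|^2\le9k^2 .$$

Equality holds exactly when each group receives a single vector and these three vectors sum to zero. A random hyperplane then almost surely separates one group from the other two. Thus $E[W]=2k^2=\frac89Z^*_P$. The ratio

$$\frac{Z^*_P}{W_{tot}}=\frac9{12+6h(1-1/k)}$$

takes every value in $(\frac12,\frac34]$ as $h$ and $k$ vary. For $k=2$, separating two groups and splitting the third gives $Z^*_{MC}\ge8+h$, whereas $E[W]=8$. Now let $h$ tend to 1. ■

**Theorem 3.3** There is a sequence of Euclidean instances in the plane, with $Z^*_P=(1-\epsilon)W_{tot}$ and $\epsilon$ positive and tending to 0, such that $(P)$ has a unique optimal solution and

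$$Z^*_P-Z^*_{MC}=\left(\tfrac14+o(1)\right)\epsilon^2\,W_{tot},\qquad Z^*_P-E[W]=\Big(\frac\epsilon\pi+O(\epsilon^2)\Big)W_{tot}.$$

*Proof.* Place $k$, $k$ and 1 points at the corners of a unit equilateral triangle, so that $W_{tot}=k^2+2k$. With $s_a$ as before,

$$4Z(v)=2W_{tot}+\|s_1\|^2+\|s_2\|^2+1-\|s_1+s_2+s_3\|^2 .$$

The maximum is attained exactly when $\|s_1\|=\|s_2\|=k$ and $s_1+s_2+s_3=0$, and $Z^*_P=k^2+k+\frac14$. Cut weights are integers, and separating the first group gives $Z^*_{MC}=k^2+k$.

The angle between $s_1$ and $s_2$ is $\pi-2\arcsin\frac1{2k}$. A hyperplane that separates them gives a cut of weight $k^2+k$, and almost every other hyperplane gives weight $2k$. Hence

$$Z^*_P-E[W]=\frac14+(k^2-k)\,\frac2\pi\arcsin\frac1{2k}=\frac k\pi+O(1).$$

Both claims follow, since $\epsilon W_{tot}=k-\frac14$ and $\epsilon^2W_{tot}\to1$. ■

## 4 Generalizations

The bound of Theorem 2.1 degrades only in proportion to the average violation of the triangle inequality. For arbitrary non-negative weights, let

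$$\Delta=\frac1n\sum_{i<j}\sum_k\max(0,\;w_{ij}-w_{ik}-w_{jk}).$$

**Theorem 4.1** For any non-negative weights and any stationary $v$, we have $E[W]\ge\frac89Z(v)-\frac14\Delta$.

*Proof.* Since $q\ge\lambda p\ge-\frac34\lambda$ and $\|u_{ik}\|\le2$, we always have $F_{ij}^k\ge-\frac{19}4\lambda>-\frac14$. A triple violates at most one of its triangle inequalities, and lowering its largest weight by the amount of the violation makes it metric. The left side of (3) is therefore at least $-\frac14$ times that amount. Summing as in the proof of Theorem 2.1 gives the result. ■

On the other hand, Theorem 2.1 does not extend to all powers of a metric. Let $w_{ij}$ be the fifth power of the distance between $i$ and $j$ in the 5-cycle. The non-trivial cuts have weights 66, 68 and 130. Placing the vectors at the vertices of a regular pentagon gives $Z^*_P>146.44$, so $Z^*_{MC}/Z^*_P<.888$.

## 5 Concluding Remarks

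Two questions remain open. The first is the exact guarantee on metric instances with $Z^*_P/W_{tot}$ between $3/4$ and 1. We conjecture that

$$W_{tot}-E[W]\le\tfrac43\,(W_{tot}-Z^*_P)$$

for every metric instance, with equality for the equilateral triangle. Theorem 2.1 proves this when $Z^*_P\le\frac34W_{tot}$. Since $1+1/\pi<4/3$, Theorem 2.5 proves it when $Z^*_P/W_{tot}$ is sufficiently close to 1.

The second is whether the bound $8/9$ holds for squares of metrics, and in particular for squared Euclidean distances. The decomposition (3) has negative coefficients for such weights, so a further idea is needed.
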